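# Prescribing the Eigenvalues of Centred Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the spectrum of a real symmetric $N\times N$ matrix with independent centred Gaussian elements can be controlled through their variances. With strongly graded variances, every stationary spacing law of mean one occurs as the energy-averaged statistics of the logarithms of the levels. This happens at any nonnegative value of the transition parameter proposed by Shukla. We also find the limit of such control. Prescribe the largest $n\le(1-\varepsilon)N/2$ levels with a common relative accuracy $\Delta\le1/10$, at positive values at least $3\Delta$ apart on a logarithmic scale, and keep the other levels below half the last one. For fixed $\varepsilon$, the least possible probability of failure is $\exp[-\Theta(N\Delta^2)]$, up to powers of $N$. For the limiting level density of an arbitrary block profile, $K$ well separated bands of weight of order $1/K$ need a ratio of energies $e^{c\sqrt K}$, and this order of the exponent is attained.

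---

Random matrices with independent elements of unequal variances are standard models of disordered and chaotic systems. Their levels are expected to follow Wigner–Dyson statistics when the eigenfunctions are extended, and Poisson statistics when they are localized. For homogeneous one-dimensional band models both limits are now theorems [2,3], and the crossover has been constructed for a block model [4]. Shukla [1] proposed that general variances bring nothing further. They should enter through one number $Y$, with the levels correlated as in the Brownian ensemble that leads from Poisson to Wigner–Dyson statistics. The proposal has since been carried to other symmetry classes [5].

Other statistics are known outside this setting. Arbitrary mean values give any spectrum, non-Gaussian tridiagonal matrices give every Dyson index [6], and long products of Gaussian matrices give a picket fence [7]. Closest to our example is the result of Takemura and Sheena [8] that, in fixed dimension, the eigenvalues of a Wishart matrix decouple when the population variances are infinitely far apart. We use a quantitative form of that mechanism in large dimension.

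In the opposite direction, the usual way to show that a level must fluctuate is to dilate all the Gaussian variables, as in [9]. A relative shift $\sigma$ then costs an exponent of order $N^2\sigma^2$. Drogin [10] made a similar argument much cheaper, for Green functions of band matrices, by stretching one column of a block. We move the matrix along a line on which one eigenvector stays fixed. When the neighbouring levels are also prescribed, this lowers the cost to $N\sigma^2$, which our example shows to be the right order. We know of no earlier bound of this order for general variance profiles.

Our aim is to settle both how much can be prescribed and at what resolution. The finite-$N$ bounds hold up to powers of $N$, so they concern patterns that occur with *overwhelming probability*, meaning with a failure probability smaller than every power of $N$.

Throughout, $H$ is a real symmetric $N\times N$ matrix, $N\ge2$, with centred jointly Gaussian elements and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. We call it a *profile ensemble* if the $H_{kl}$, $k\le l$, are independent, with variances $s_{kl}\ge0$. Put

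$$v^2=\max\{\operatorname{Var}\operatorname{tr}(SH):\ S=S^T,\ \operatorname{tr}S^2=1\}.$$

For a profile ensemble $v^2\le2\max s_{kl}$. The letters $C,c$ denote positive absolute constants. We begin with the lower bound, which needs no independence.

**Theorem 1.** *Let $v<10$. Fix an index $k$, an energy $E\in[1,2]$ and $0<\sigma<1/2$. For $j\ne k$ let $I_j$ be a closed interval, possibly unbounded, at distance $d_j\ge d$ from the origin, where $0<d\le1$. Put $A=\sum_{j:\,d_j\le1/5}|I_j|/d_j$. Then the event*

$$\mathcal A=\{|\lambda_k-E|\le\sigma,\ \ \lambda_j-\lambda_k\in I_j\ \text{ for all } j\ne k\}$$

*fails with probability*

$$p\ \ge\ c\,N^{-3}\min(1,d/\sigma)\,\exp(-CN\sigma^2-A).\tag{1}$$

Levels further than $1/5$ from $\lambda_k$ may be given half-lines for $I_j$, so nothing needs to be known about their positions.

*Proof.* We may assume $p\le1/2$ and $A<\infty$. We may also assume that $H$ has a density. Indeed, one can enlarge $\sigma$ and the intervals slightly, add a small multiple of an independent GOE matrix, and send first the multiple and then the enlargement to zero. The density is proportional to $\exp(-\|H\|_*^2/2)$, where $\|\cdot\|_*$ is a Euclidean norm satisfying $\|S\|_{HS}\le v\|S\|_*$.

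For a unit vector $u$ let $V_u=\{H':H'u=0\}$. Let $B=B(u)$ be the symmetric matrix of least $*$-norm with $Bu=u$, and put $\kappa=\|B\|_*^2$. Then $B$ is $*$-orthogonal to $V_u$.

Splitting one eigenvalue off Weyl's integration formula [11] gives the Jacobian $|\det(H-\lambda)|_{u^\perp}|$ for the parametrization $H=H'+\lambda uu^T$, $H'\in V_u$. Since $B-uu^T\in V_u$, a translation of $H'$ replaces $uu^T$ by $B$. Thus there is a measure $\mathfrak m$ on the pairs $(u,H')$, which we call *lines*, such that for every $F\ge0$

$$\mathbb E\sum_jF(H,\lambda_j)=\int\mathfrak m(du,dH')\int_{\mathbb R}q(\lambda)\,F(H'+\lambda B,\lambda)\,d\lambda.\tag{2}$$

Here

$$q(\lambda)=e^{-\kappa\lambda^2/2}|P(\lambda)|,\qquad P(\lambda)=\det L(\lambda),\qquad L(\lambda)=\big(H'+\lambda(B-1)\big)\big|_{u^\perp}.$$

The total mass in (2) is $N$, and $P$ is a polynomial of degree less than $N$.

We use two classical facts about such polynomials [12]. Chebyshev's bound is $|P(y)|\le(2|y|)^N\sup_{[-1,1]}|P|$ for $|y|\ge1$. Markov's inequality is $\sup_J|P'|\le2N^2|J|^{-1}\sup_J|P|$ on an interval $J$. It shows that $|P|$ is at least half its maximum on a subinterval of length $|J|/4N^2$, so that

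$$\sup_J|P|\le\frac{8N^2}{|J|}\int_J|P|.\tag{3}$$

First we bound $\kappa$. In the variable $y=\lambda\sqrt{\kappa/N}$ the Gaussian weight is $e^{-Ny^2/2}$. By Chebyshev's bound and (3), the fraction of $\int q$ coming from $|y|>4$ is at most

$$8N^2e^{N/2}\int_4^\infty(2ye^{-y^2/2})^N\,dy\le2N^2\,200^{-N}.$$

So the region $\kappa\lambda^2>16N$ has mass less than $1/4$ in (2). On each line let $G$ be the compact set of $\lambda$ for which $H'+\lambda B$ belongs to $\mathcal A$ and has $\lambda$ as its $k$-th eigenvalue. These sets have total mass $1-p\ge1/2$, and $\lambda>1/2$ on them. Hence

$$\int_{\kappa\le64N}\mathfrak m(du,dH')\int_Gq\ \ge\ \tfrac14.\tag{4}$$

Fix a line with $\kappa\le64N$ and $G\ne\emptyset$. On it,

$$\|B-1\|_{HS}\le v\sqrt\kappa+\sqrt N\le81\sqrt N.\tag{5}$$

Next we show that $q$ is not much larger on $G$ than at its extreme points $\lambda_-=\min G$ and $\lambda_+=\max G$. Write $\log|y|=\phi(y)+\psi(y)$, where $\phi(y)=\log|y|$ for $|y|\ge1/5$ and $\phi(y)=-\log5+(25y^2-1)/2$ otherwise. Then $\phi(y)+25y^2/2$ is convex, $\psi$ vanishes for $|y|\ge1/5$, and $|\psi'(y)|\le1/|y|$. We have

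$$\log q=f+\operatorname{tr}\psi(L),\qquad f(\lambda)=-\kappa\lambda^2/2+\operatorname{tr}\phi(L(\lambda)).$$

The trace of a convex function of a symmetric matrix is convex. By (5), $f(\lambda)+CN\lambda^2$ is therefore convex. Since $\lambda_+-\lambda_-\le2\sigma$, it follows that $f\le\max_\pm f(\lambda_\pm)+CN\sigma^2$ on $G$.

For $\lambda\in G$ the eigenvalues of $L(\lambda)$ are the numbers $\lambda_j-\lambda_k\in I_j$, so $\operatorname{tr}\psi(L)$ varies by at most $A$ over $G$. Consequently

$$\int_Gq\le2\sigma\,e^{CN\sigma^2+A}\max_\pm q(\lambda_\pm).\tag{6}$$

Last, we step just outside $G$. Let $\ell=d/(100N)$. At $\lambda_\pm$ the eigenvalues of $L$ have modulus at least $d$. By (5) they keep their signs on $[\lambda_--\ell,\lambda_-)$ and on $(\lambda_+,\lambda_++\ell]$. On these two intervals $\lambda$ is thus still the $k$-th eigenvalue, but it is not in $G$, so $\mathcal A$ fails.

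The Gaussian weight varies on each of these intervals by at most a factor $e^2$. By (3), the integral of $q$ over their union is at least $c\,\ell N^{-2}\max_\pm q(\lambda_\pm)$. In (2), the pairs for which $\lambda$ is the $k$-th eigenvalue and $\mathcal A$ fails have mass $p$. Combining this with (4) and (6) gives (1). ∎

We turn to the example. For $0<\Delta\le1/10$, a *$\Delta$-ladder* is a list $\mu_1>\dots>\mu_n>0$ with $\log(\mu_j/\mu_{j+1})\ge3\Delta$. For $2n<N$ we say that $H$ *realizes* the ladder if

$$|\log(\lambda_j/\mu_j)|\le\Delta\quad(j\le n),\qquad \lambda_{n+1}\le\mu_n/2.$$

**Theorem 2.** *Given a $\Delta$-ladder with $2n<N$, take*

$$s_{kl}=s_{lk}=\frac{\mu_k^2}{N-n-k+1}\qquad(k\le n<l),\tag{7}$$

*and let all other variances vanish. This profile ensemble fails to realize the ladder with probability at most $N^C\exp[-c(N-2n)\Delta^2]$.*

*Proof.* Put $\nu=N-2n$ and $\nu_j=N-n-j+1>\nu$. The spectrum consists of $\nu$ zeros and of plus and minus the singular values of $DX$. Here $D=\operatorname{diag}(\mu_j/\sqrt{\nu_j})$ and $X$ is an $n\times(N-n)$ standard Gaussian matrix. We may assume $\nu\Delta^2\ge C_0\log N$ with $C_0$ large, since otherwise the bound exceeds one. In particular $\Delta\ge N^{-1/2}$ and $\Delta\ge1/\nu$.

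Koltchinskii and Lounici [13] proved that the sample covariance $\hat\Sigma$ of $M$ independent $N(0,\Sigma)$ vectors satisfies, for $t\ge1$ and with probability at least $1-e^{-t}$,

$$\|\hat\Sigma-\Sigma\|\le C\max\Big\{\sqrt{\tfrac{\|\Sigma\|\operatorname{tr}\Sigma}{M}},\ \tfrac{\operatorname{tr}\Sigma}{M},\ \|\Sigma\|\sqrt{\tfrac tM},\ \|\Sigma\|\tfrac tM\Big\}.$$

Let $Z$ be a standard Gaussian matrix with $M\ge\nu$ columns. Let $\Gamma$ be a positive diagonal matrix with $\|\Gamma^{-1}\|\le2/\Delta$ and $\operatorname{tr}\Gamma^{-1}\le C\Delta^{-1}\log N$. Take $\Sigma=\Gamma^{-1}$ and $t=c\nu\Delta^2$, with $c$ small and then $C_0$ large. The right side above is less than one, so

$$M(1-\Gamma)\prec ZZ^T\prec M(1+\Gamma)\tag{8}$$

outside an event of probability $e^{-c\nu\Delta^2}$.

To bound $\lambda_k$ from above, restrict $DX$ to the orthogonal complement of the first $k-1$ rows of $X$. The min–max principle gives $\lambda_k\le\|D_{\ge k}Z\|$, where $Z$ is standard Gaussian with $\nu_k$ columns. Thus $\lambda_k\le e^\Delta\mu_k$ as soon as $ZZ^T\prec e^{2\Delta}\mu_k^2D_{\ge k}^{-2}$.

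For $j=k+i$ we have $\nu_j/\nu_k\ge e^{-i/\nu}\ge e^{-i\Delta}$. The corresponding entry on the right is therefore at least

$$\nu_ke^{2\Delta+5i\Delta}\ge\nu_k\big(1+(i+1)\Delta\big).$$

Now (8) applies with $\Gamma_i=(i+1)\Delta$.

To bound $\lambda_k$ from below, keep only the first $k$ rows. Then $\lambda_k^{-2}\le\|Q\|$, where

$$Q=D_{\le k}^{-1}(X_{\le k}X_{\le k}^T)^{-1}D_{\le k}^{-1}.$$

Call $j\le k$ *near* if $k-j<\Delta^{-1}\log N$, and *far* otherwise. Since $Q$ is positive, $\|Q\|\le\|Q_{\rm near}\|+\operatorname{tr}Q_{\rm far}$ for its two diagonal blocks.

Each diagonal entry of $(X_{\le k}X_{\le k}^T)^{-1}$ is the reciprocal of a $\chi^2_{\nu_k}$ variable, so it is at most $2/\nu_k$ outside probability $e^{-c\nu}$. For far $j$ we have $\mu_j^{-2}\le N^{-6}\mu_k^{-2}$. Hence $\operatorname{tr}Q_{\rm far}\le N^{-4}\mu_k^{-2}$.

The near block of $(X_{\le k}X_{\le k}^T)^{-1}$ is $(ZZ^T)^{-1}$, where $Z$ consists of the near rows projected off the far ones. It is standard Gaussian, and its number of columns $M$ is at least $\nu_j$ for every near $j$. We have $\|Q_{\rm near}\|\le e^\Delta\mu_k^{-2}$ as soon as $ZZ^T\succ e^{-\Delta}\mu_k^2D_{\rm near}^{-2}$. For $j=k-i$ the entry on the right is at most $Me^{-(i+1)\Delta}$.

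Now (8) applies with $\Gamma_i=1-e^{-(i+1)\Delta}$, because $\Gamma_i^{-1}\le1+1/((i+1)\Delta)$. Altogether

$$\lambda_k^{-2}\le(e^\Delta+N^{-4})\mu_k^{-2}\le e^{2\Delta}\mu_k^{-2}.$$

A union bound over $k$ completes the proof. ∎

The zero variances in (7) are inessential. Add $\tau V$, where $\tau=\mu_nN^{-2}$ and $V$ is an independent profile ensemble with variances in $[1,2]$. Outside probability $e^{-N}$, this moves each level by at most $CN^{-3/2}\mu_n$. Applying Theorem 2 with $\Delta/2$, we see that its conclusion persists for an ensemble with positive variances and

$$s_{\max}/s_{\min}\le N^4(\mu_1/\mu_n)^2.\tag{9}$$

The two theorems now apply to three kinds of prescription.

*Case I. When the positions of the levels are prescribed.*

**Corollary 1.** *For any $\Delta$-ladder with $2n\le(1-\varepsilon)N$, let $p_*$ be the infimum, over all profile ensembles, of the probability of not realizing it. Then*

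$$N^{-C}e^{-CN\Delta^2}\le p_*\le N^Ce^{-c\varepsilon N\Delta^2}.\tag{10}$$

*For fixed $\varepsilon>0$, ladders can thus be realized with overwhelming probability if and only if $N\Delta^2/\log N\to\infty$. If moreover $n\ge\varepsilon N$, every such realization with positive variances has*

$$\frac{\log(s_{\max}/s_{\min})}{\sqrt{N\log N}}\to\infty.$$

*For suitable ladders this divergence can be arbitrarily slow.*

*Proof.* The upper bound is Theorem 2. For the lower bound, scale so that $\mu_1=1$ and suppose that failure has probability at most $1/4$. By the symmetry $H\to-H$, we have $\|H\|\le2$ with probability at least $1/2$. Hence every $s_{kl}\le9$, and $v<10$.

Apply Theorem 1 with $k=1$, $E=1$, $\sigma=2\Delta$ and

$$I_j=[\mu_je^{-\Delta}-e^\Delta,\ \mu_je^\Delta-e^{-\Delta}]\quad(2\le j\le n),\qquad I_j=(-\infty,-2/5]\quad(j>n).$$

Realization of the ladder implies $\mathcal A$. For $j\le n$ we have $|I_j|\le5\Delta$ and $d_j\ge\frac12\min\{(j-1)\Delta,1\}$. So $A\le10(1+\log N)$ and we may take $d=\Delta/2$. This proves (10).

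For the range of variances, Wegner's estimate [14] bounds the mean level density by $N/\sqrt{2\pi s_{\min}}$, which forces $\mu_n\ge c\sqrt{s_{\min}}/N$. Also $\mathbb E\operatorname{tr}H^2\le N^2s_{\max}$ forces $\mu_1\le CN\sqrt{s_{\max}}$. Therefore

$$s_{\max}/s_{\min}\ge cN^{-4}e^{6(n-1)\Delta},$$

and the divergence follows. The ladder $\mu_j=e^{-3j\Delta}$, together with (9), shows that it can be arbitrarily slow. ∎

*Case II. When only the spacings in a fixed energy window are prescribed.*

Let $n$ be even, with $10\le n\le N/4$, and fix $k$ with $n/2<k\le N-n/2$. Consider a picket fence that is free to slide:

$$\mathcal F=\Big\{1\le\lambda_k\le2,\ \ \Big|\lambda_k-\lambda_{k+i}-\frac in\Big|\le\frac1{4n}\ \text{ for } |i|\le\frac n2\Big\}.$$

**Corollary 2.** *There is an absolute constant $c_0>0$ such that every centred Gaussian $H$ with $v^2\le c_0n/N$ satisfies*

$$\mathbb P(\mathcal F^c)\ge N^{-C}e^{-CN/n^2}.$$

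*For $k=n/2+1$ there is a profile ensemble with $v^2\le C/N$ and $\mathbb P(\mathcal F^c)\le N^Ce^{-cN/n^2}$.*

The hypothesis covers every profile with $s_{kl}\le1/b$ and $b\ge CN/n$. In this class, and for large $n$, a fence occurs with overwhelming probability for some ensemble exactly when $n=o(\sqrt{N/\log N})$.

*Proof.* Suppose $\mathbb P(\mathcal F^c)\le1/4$. Let $E$ be a median of $\lambda_k$ conditioned on $\mathcal F$, and put $\sigma=\max\{1/n,\sqrt{\log N/N}\}$.

If two matrices in $\mathcal F$ have values of $\lambda_k$ at least $\sigma$ apart, then at least $n$ of their eigenvalues differ by at least $\sigma/2$. By the Hoffman–Wielandt inequality, their Hilbert–Schmidt distance is at least $\sigma\sqrt n/2$.

Two sets at distance $r$ in a standard Gaussian space have probabilities whose product is at most $e^{-r^2/4}$ [15]. Applying this on each side of the median gives

$$\mathbb P(\mathcal F,\ |\lambda_k-E|>\sigma)\le6e^{-n\sigma^2/16v^2}\le6e^{-N\sigma^2/16c_0}.$$

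Now use Theorem 1 with the intervals prescribed by $\mathcal F$ for $0<|i|\le n/2$, and with the half-lines at distance $2/5$ from the origin for the other indices. Here $A\le C\log N$ and $d\ge1/(2N)$. Since $N\sigma^2\ge\log N$, we get

$$\mathbb P(\mathcal F^c)+6e^{-N\sigma^2/16c_0}\ge e^{-CN\sigma^2}.$$

For small $c_0$ the second term is less than half the right side. This proves the lower bound.

For the example, apply Theorem 2 to $\mu_j=2-(j-1)/n$, $1\le j\le n+1$, with $\Delta=1/(20n)$. ∎

*Case III. When an arbitrary law of spacings is prescribed.*

For an ensemble with equal diagonal variances, the parameter of [1] is

$$Y=2\sum_g\log\frac{y_g}{|y_g-1|}.$$

The sum runs over the distinct values $y_g\ne1$ of the ratios $s_{kk}/(2s_{kl})$, $k\neq l$.

**Corollary 3.** *Let $(\xi_j)$ be any stationary sequence of nonnegative random variables of mean one. Let $\omega_N\to\infty$, and let $Y_N\ge0$ be arbitrary. For large $N$ there are profile ensembles with positive variances, equal diagonal variances, $Y=Y_N$ and*

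$$\log(s_{\max}/s_{\min})\le\omega_N\sqrt{N\log N},$$

*and there are numbers $\delta>0$ and $n=(\frac12-o(1))N$, with the following property. For every $r$, the empirical distribution of $r$ consecutive spacings $\delta^{-1}\log(\lambda_j/\lambda_{j+1})$, $j<n$, converges in probability to the law of $(\xi_1,\dots,\xi_r)$.*

*Proof.* Concatenate independent copies of $(\xi_1,\dots,\xi_{\lfloor\sqrt n\rfloor})$. By the law of large numbers we can fix deterministic lists $x_1,\dots,x_{n-1}\ge0$ whose average tends to one and whose empirical $r$-tuple distributions have the required limits for all $r$.

We may assume $\omega=\omega_N\le\log N$. Put

$$\eta=\omega^{-1/4},\qquad n=\lfloor(1-\eta)N/2\rfloor,\qquad\delta=\tfrac12\omega\sqrt{\log N/N},\qquad\Delta=\eta\delta.$$

Choose the ladder $\log(\mu_j/\mu_{j+1})=\delta(x_j+3\eta)$. Then $(N-2n)\Delta^2\ge\frac14\omega^{5/4}\log N$. With overwhelming probability the ladder is realized, and every rescaled spacing is $x_j+O(\eta)$. The bound on the variances follows from (9).

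It remains to adjust $Y$. Give $V$ variance 2 on the diagonal and 1 elsewhere. Every $y_g\ne1$ is then less than $1/2$, so $Y<0$. Now raise the variance of $V_{12}$ to $1/y$, with $1/2<y<1$. This adds $2\log(y/(1-y))$ to $Y$, and that can be any positive number. ∎

In particular, real symmetric ensembles with the same $Y$ can show a picket fence, Poisson statistics, or the statistics of the unitary or symplectic class. The same spacing laws occur for band matrices whose bandwidth tends to infinity arbitrarily slowly, with a wider range of variances. For this, take a direct sum of independent copies of (7), rescaled so that their ladders follow one another. The blocks that fail carry a vanishing fraction of the levels, and so alter a vanishing fraction of the $r$-tuples.

We end with the limiting level density, for which the square-root law holds at every energy scale and without a common accuracy. Replace each element of an arbitrary profile by a $W\times W$ block of variance $s_{kl}/W$. As $W\to\infty$, the level density tends to a probability measure $\rho$. Its transform $g(z)=\int\rho(d\lambda)/(z-\lambda)$ equals $N^{-1}\sum_kg_k(z)$, where the $g_k$ are the unique holomorphic solution [16] of

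$$\frac1{g_k}=z-\sum_ls_{kl}g_l,\qquad\operatorname{Im}g_k<0\quad\text{for }\operatorname{Im}z>0.\tag{11}$$

**Theorem 3.** *For every profile and $\operatorname{Im}z>0$, the function $\Phi=zg-z^2g'$ satisfies $\operatorname{Re}\Phi\ge0$.*

*Suppose that $[E_-,E_+]\subset(0,\infty)$ contains $K$ disjoint intervals, and let $0<\theta\le1$. Suppose that each interval has $\rho$-mass at least $\theta/K$ and avoids the support of $\rho$ on at least a fraction $\theta$ of its logarithmic length. Then*

$$\log(2E_+/E_-)\ge\theta\sqrt K/20.\tag{12}$$

*For $\theta=1/80$ and arbitrarily large $K$, there are such profiles with $\log(2E_+/E_-)\le C\sqrt K$.*

The semicircle law has $\operatorname{Re}\Phi=0$ throughout the interior of its support, so it is an extreme case of this inequality.

*Proof.* Let $T_{kl}=g_ks_{kl}g_l$. We first recall from [16] why $\|T\|<1$. The imaginary part of (11) shows that the positive vector $f_k=-\operatorname{Im}g_k/|g_k|$ satisfies $\sum_l|T_{kl}|f_l<f_k$. So the symmetric matrix $(|T_{kl}|)$ has norm less than one, and hence so does $T$.

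Let $\mathbf 1$ be the vector of ones, and put $h_k=-zg_k'/g_k$. Equation (11) and its derivative read

$$zg_k=1+(T\mathbf 1)_k,\qquad h_k=zg_k+(Th)_k.\tag{13}$$

The first identity gives $|zg-1|\le1$, so $\operatorname{Re}zg\ge0$. Together they give $h-\mathbf 1=T(h+\mathbf 1)$. Therefore $\|h-\mathbf 1\|\le\|h+\mathbf 1\|$, which says that $\operatorname{Re}\sum h_k\ge0$.

Using (13) and the symmetry of $T$,

$$-z^2\sum_kg_k'=h^T(\mathbf 1+T\mathbf 1)=2\sum_kh_k-z\sum_kg_k.$$

Hence $\Phi=\frac2N\sum h_k$, and its real part is nonnegative.

Thus $\operatorname{Re}\Phi$ is a nonnegative harmonic function, and $|\Phi(iy)|\le2$. Its Poisson integral at $iy$ shows that the integral of $\Phi(E)\,dE/E$ over the gaps in $[y,2y]$ is at most $5\pi$. Over the gaps in $[E_-,E_+]$ the integral is therefore at most $23\mathcal L$, where $\mathcal L=\log(2E_+/E_-)$.

In a gap we have $Eg(E)\ge0$, so

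$$\Phi(E)\ge\int\frac{E^2\rho(d\lambda)}{(E-\lambda)^2}.$$

One of our intervals, of logarithmic length $\ell\le1$, therefore contributes at least $\theta^2/(4K\ell)$ to the integral. At least $K/2$ of them have $\ell\le2\mathcal L/K$. Either $\mathcal L>K/2$, or summing gives $\theta^2K/(16\mathcal L)\le23\mathcal L$. Both alternatives imply (12).

For the example, take $N=4n$ with $n$ large, and $\delta=12/\sqrt n$. Put $s_{kl}=s_{lk}=t_k=e^{-k\delta}$ for $k\le n<l$, and let the other variances vanish. The squared positive levels are those of a sample covariance matrix. Put

$$R(\vartheta)=\vartheta\Big(3n+\sum_k\frac{t_k}{\vartheta-t_k}\Big).$$

By [17], an interval of $\vartheta>0$ that avoids the $t_k$ and on which $R'>0$ is mapped by $R$ into a gap in the variable $E^2$. The $\rho$-mass above that gap is $\#\{k:t_k>\vartheta\}/N$.

Let $\vartheta$ lie in the middle half, on a logarithmic scale, of $[t_{j+1},t_j]$. Since $|e^y-1|^{-1}\le1+1/|y|$,

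$$\sum_k\frac{t_k^2}{(\vartheta-t_k)^2}\le2n+70\delta^{-2}\le\tfrac52n.$$

So $R'\ge n/2$, and the Cauchy–Schwarz inequality gives $1.4n\le R/\vartheta\le4.6n$. We obtain $n-1$ gaps, each of logarithmic length at least $\delta/40$ in $E$. They lie within a total logarithmic length $6\sqrt n+1$, and consecutive ones are separated by mass $1/(4n)$.

Cut the axis at the lower ends of these gaps. At least half of the $n-2$ bounded pieces have logarithmic length at most $2\delta$. These pieces satisfy the hypothesis with $\theta=1/80$. ∎

To summarize, no restricted family of spacing laws describes all centred Gaussian ensembles with independent elements, even at a fixed value of $Y$. What these ensembles share is a limit on resolution. In the settings of Corollaries 1 and 2, levels can be arranged at will, with overwhelming probability, at relative distances large compared with $\sqrt{\log N/N}$, and not at smaller ones.

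Several points remain open. Because of the powers of $N$ in (1), we have not shown that the range of variances in Corollary 3 is necessary for mere convergence of the spacing statistics. At finite $N$, Theorem 1 gives no bound for a window far below the largest standard deviation of an element; Theorem 3 covers such windows only for the limiting density. Our examples are also not translation invariant, and we do not determine which spacing laws occur when $s_{kl}$ depends only on $|k-l|$.
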